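\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rm}{R_\varphi^-}
\newcommand{\Rp}{R_\varphi^+}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{hyp}{Assumption}

\begin{document}
\title{\bf Neyman-Pearson classification, Rademacher type and conic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rigollet and Tong showed that $M$ real-valued classifiers can be combined under an exact constraint on the type~I error, at a cost of order $\sqrt{\log M/n}$ in type~II error. We determine how far this result extends when the combined functions are vector valued and an alarm is raised if the norm of the combination is large. For $M$ a large enough power of $n$, the optimal rate is $n^{-(1-1/p)+o(1)}$, where $p\in[1,2]$ is the Rademacher type index of the norm. In particular, for the $\ell_1$ norm no procedure does better than a negative power of $\log n$. The same exponent limits sample approximations of conic chance constraints. The lower bounds use Reed--Muller codes, which an $\ell_p$ norm with $p<2$ can decode at a loss that is only polynomial in the number of queries.
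\end{abstract}

\textbf{keywords}: Neyman-Pearson paradigm, anomaly detection, minimax lower bound, Rademacher type, locally decodable codes, chance constrained optimization.

\section{Introduction}

In Neyman-Pearson (NP) classification, one minimizes the type~II error among classifiers whose type~I error is at most a given level $\alpha$. \citet{RT} treat a convexified version of this problem over the convex hull of $M$ base classifiers. With $n$ observations from each class, their classifier respects the level with high probability and has excess type~II error of order $\sqrt{\log M/n}$. The same argument gives a sample approximation of a chance constraint. They note that their analysis is tied to a constraint function that is linear in the weights, and they leave vector-valued constraints and conic orders aside.

Vector-valued functions are natural in anomaly detection, the application behind their work. To monitor a machine with many sensors, one may combine several predictors of its readings and raise an alarm when the vector of residuals is large. This requires the choice of a norm.

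We have two goals: to find the norms for which the rate $n^{-1/2}$ survives, and to find the best possible rate for the others. At the level of exponents, both questions are settled by the Rademacher type of the norm. For example, take $n^3$ predictors and $n^3$ sensors. The optimal excess type~II error is $n^{-1/2+o(1)}$ for the $\ell_2$ and $\ell_\infty$ norms, it is $n^{-1/3+o(1)}$ for the $\ell_{3/2}$ norm, and it is at least $(\log n)^{-9}$ for the $\ell_1$ norm. The lower bounds apply to every procedure, including those that may return an arbitrary classifier.

Section~\ref{SEC:setup} introduces the model. Section~\ref{SEC:NP} discusses earlier work and defines an estimator. The main results are stated in Section~\ref{SEC:main}, and Section~\ref{SEC:CCP} gives their counterpart for chance constraints. All proofs are in the Appendix.

We write $[d]=\{1,\dots,d\}$, and $\ell_p^K$ is $\R^K$ with the $\ell_p$ norm. Logarithms are natural unless a base is shown.

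\section{Classification with vector-valued residuals}
\label{SEC:setup}

\subsection{Detectors and their risks}

Let $(E,\|\cdot\|)$ be a nonzero real Banach space. A \emph{base detector} is a pair of measurable maps $g_j:\cX\to E$ and $b_j:\cX\to[0,1]$ with $\|g_j(x)\|\le1$ for all $x$. One may think of $g_j$ as a residual and of $b_j$ as a threshold. Given $M\ge2$ base detectors and $\lambda$ in the simplex $\Lambda$ of $\R^M$, define
\begin{equation}\label{EQ:h}
h_\lambda(x)=\Big\|\sum_{j=1}^M\lambda_jg_j(x)\Big\|-\sum_{j=1}^M\lambda_jb_j(x)\ \in[-1,1].
\end{equation}
The model of \citet{RT} is the special case $E=\R$ in which $g_j$ and $b_j$ are the positive and negative parts of the $j$th base classifier.

A \emph{classifier} is any measurable map $h:\cX\to[-1,1]$. A \emph{convex surrogate} is a convex non-decreasing function $\varphi:[-1,1]\to[0,\infty)$ with $\varphi(0)=1$, and we always take it $L$-Lipschitz. If $P^-$ and $P^+$ are the laws of the normal and of the anomalous observations, the two risks of $h$ are
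$$
\Rm(h)=\int\varphi(h)\,dP^-,\qquad \Rp(h)=\int\varphi(-h)\,dP^+ .
$$
They dominate the probabilities of a false alarm and of a missed detection.

\subsection{The Neyman-Pearson paradigm}

Fix $\alpha,\eps\in(0,1)$ with $\varphi(-1)\le\eps\alpha$. Without this inequality, no problem satisfies the following condition, which we take from \citet{RT}.

\begin{hyp}\label{H:slater}
There is $\lambda^0\in\Lambda$ such that $\Rm(h_{\lambda^0})\le\eps\alpha$.
\end{hyp}

We observe independent i.i.d.\ samples of sizes $n^-$ and $n^+$ from $P^-$ and $P^+$. A \emph{procedure} knows the base detectors, may be randomized, and returns a classifier $\hat h$ that need not have the form \eqref{EQ:h}. Its aim is to achieve
\begin{equation}\label{EQ:goal}
\Rm(\hat h)\le\alpha\qquad\text{and}\qquad
\Rp(\hat h)\le\min_{\lambda\in\Lambda:\ \Rm(h_\lambda)\le\alpha}\Rp(h_\lambda)+\Delta .
\end{equation}

\begin{defin}
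The \emph{minimax excess type~II error} $\Delta^*=\Delta^*(E,M,n^-,n^+)$ is the infimum of the numbers $\Delta\ge0$ for which some procedure achieves \eqref{EQ:goal} with probability at least $1/2$, for all base detectors and all $P^-,P^+$ satisfying Assumption~\ref{H:slater}.
\end{defin}

\subsection{Rademacher type}

The space $E$ has \emph{type} $p\in[1,2]$ with constant $T\ge1$ if
$$
\Big(\E\Big\|\sum_i\sigma_iv_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|v_i\|^p\Big)^{1/p}
$$
for all finite families $v_i\in E$, where the $\sigma_i$ are independent uniform signs. The \emph{type index} $p_E$ is the supremum of these $p$. For $1\le p<\infty$, the space $\ell_p$ has type $p\wedge2$, and this is its type index. The space $\ell_\infty^K$ has type $2$ with $T=O(\sqrt{\log(2K)})$. See \citet[Chapter~9]{LT}.

We say that $E$ \emph{contains} $\ell_p^K$ if for every $\eta>0$ there is a linear map $\Phi:\ell_p^K\to E$ such that $(1-\eta)\|v\|_p\le\|\Phi v\|\le\|v\|_p$ for all $v$. We shall use the following classical result; see also \citet[Chapter~13]{MS}.

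\begin{thm}[\citealp{MP}]\label{TH:MP}
An infinite-dimensional Banach space $E$ contains $\ell_{p_E}^K$ for every $K$.
\end{thm}

\section{Neyman-Pearson detection via empirical risk minimization}
\label{SEC:NP}

\subsection{Earlier results and what is new}

The learning theory of NP classification goes back to \citet{Cannon} and \citet{SN}, and \citet{KK} characterize distribution-free rates for VC classes under the indicator loss. Our starting point is Theorem~4.2 of \citet{RT}. In the scalar model it gives \eqref{EQ:goal}, with probability $1-2\delta$ and for $n^-$ large enough, with $\Delta$ of order
$$
\frac1{(1-\eps)\alpha}\sqrt{\frac{\log(2M/\delta)}{n^-}}+\sqrt{\frac{\log(2M/\delta)}{n^+}} .
$$
The proof removes $\varphi$ by the contraction inequality and then maximizes a linear function over the vertices of $\Lambda$. The inequality of \citet{Maurer} extends this step to Hilbert spaces. \citet{ZV} gives a version for $\ell_p$, $1<p<2$, in which heavy-tailed stable variables replace the signs.

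Those inequalities concern all Lipschitz functions on $E$, and it is not clear that the norm should be among the worst of them. For instance, \citet{IJN} obtain dimension-free bounds on the VC dimension of balls with a margin in $L_p$ spaces, $L_1$ included. Lower bounds for convex losses are due to \citet{Feldman}, \citet{SK} and \citet{BL}, among others. They concern empirical risk minimization and uniform convergence, and the loss is designed for the purpose. Feldman's basic example is a maximum of exponentially many linear forms, which corresponds to $E=\ell_\infty^K$ with $K$ exponential in $n$. Here the norm is given in advance and $K$ is polynomial in $n$. We know of no earlier lower bound slower than $\sqrt{\log M/n}$ for the class \eqref{EQ:h} in $\ell_p$ with $p<2$.

The closest work in technique is that of \citet{BDG}; see also \citet{BNR}. They show that locally decodable codes \citep{KT} are equivalent to failures of the uniform law of large numbers for smooth functions on the discrete cube. Their passage from a code with $q$ queries to such functions loses a factor of order $q2^{q/2}$. To reach the exact exponent, we need codes of nearly linear length, and the known ones use many more than $\log n$ queries. An exponential loss is therefore too large.

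Our main step is to show that the $\ell_p$ norm, for $p<2$, decodes such codes at a loss that is polynomial in $q$. The reason is that $|\sigma_1+\dots+\sigma_q|^p$ has a polynomially large correlation with the parity $\sigma_1\cdots\sigma_q$. This correlation vanishes for $p=2$ and $q>2$. Fourier coefficients of the same function were used by \citet{LWW} to prove lower bounds for sketching, and we follow them in using an integral formula for $|z|^p$.

\subsection{The NP detector}

Suppose that $E$ has type $p\in(1,2]$ with constant $T$. For $\delta\in(0,1)$, set
$$
\kappa(n)=C_0L\left\{T\Big(\frac{\log M}n\Big)^{1-1/p}\min\Big(\frac1{2-p},\log(en)\Big)+\sqrt{\frac{\log(1/\delta)}n}\right\},
$$
where $C_0$ is the absolute constant of Lemma~\ref{LEM:sup}. Let $\hat R^-_\varphi$ and $\hat R^+_\varphi$ be the empirical risks. The \emph{NP detector} is $h_{\tilde\lambda}$, where $\tilde\lambda$ is any solution of
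\begin{equation}\label{EQ:program}
\min_{\lambda\in\Lambda}\hat R^+_\varphi(h_\lambda)\quad\text{s.t.}\quad\hat R^-_\varphi(h_\lambda)\le\alpha-\kappa(n^-).
\end{equation}
This is the program of \citet{RT} with a different safety margin. Its constraint is convex. Its objective need not be, and we make no claim about computation.

\section{Performance bounds}
\label{SEC:main}

\subsection{Control of the two errors}

The upper bound follows from the argument of \citet{RT} and from Maurey's empirical method \citep{Pisier,Carl}. We include it as the benchmark for our lower bounds.

\begin{thm}\label{TH:upper}
Let $E$ have type $p\in(1,2]$ with constant $T$. If Assumption~\ref{H:slater} holds and $2\kappa(n^-)\le(1-\eps)\alpha$, then with probability at least $1-2\delta$ the NP detector satisfies \eqref{EQ:goal} with
$$
\Delta=\frac{6L\,\kappa(n^-)}{(1-\eps)\alpha}+2\kappa(n^+).
$$
\end{thm}

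\subsection{Lower bounds for all procedures}

From now on, $n=n^-\wedge n^+$ and $t=n/\log M$. The lower bounds rest on families of norms that can be raised or lowered independently of each other.

\begin{defin}\label{DEF:system}
Let $\rho,r\in(0,1]$. A \emph{$(d,\rho,r)$-system} in $E$, of size $M'$ and precision $\eta$, is a family of vectors $g_j(i,s)$ in the unit ball of $E$, indexed by $j\in[M']$, $i\in[d]$ and $s\in\{-1,1\}$, with the following property. For every $\theta\in\{-1,1\}^d$ there is a probability vector $\lambda(\theta)$ on $[M']$ such that
$$
\bigg|\,\Big\|\sum_j\lambda_j(\theta)g_j(i,s)\Big\|-\rho(1+rs\theta_i)\bigg|\le\eta\qquad\text{for all }i,s.
$$
With a system we associate the numbers $\gamma=r\rho$ and $k=\lceil32\log(64/\gamma)\rceil$.
\end{defin}

Thus $\rho$ is a baseline, $\gamma$ is the signal, and $r$ is their ratio. The size can always be increased by adding zero vectors. The rate that we obtain is
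$$
\omega_1=(\log n)^{-9},\qquad
\omega_p=t^{-(1-1/p)}\exp\big(-C_1\sqrt{\log t\,\log\log t}\,\big)\quad(1<p<2),
$$
where $C_1$ is a large enough absolute constant. The next proposition is the core of the paper.

\begin{prop}\label{PROP:system}
Fix $p\in[1,2)$ and $c_0\in(0,1)$. If $M\ge n^3$ and $t$ is large enough, depending on $p$ and $c_0$, then for some $K$ there is a $(d,\rho,r)$-system in $\ell_p^K$, of size $M-1$ and precision $\rho^2/2$, such that
\begin{equation}\label{EQ:cond}
d\ge8kn,\quad Kk\le n^3,\quad \rho\le\frac{c_0r^2}k,\quad c_0n\gamma^2\ge1,\quad \frac{c_0r^2\rho}k\ge\omega_p .
\end{equation}
\end{prop}

A procedure that may return any classifier could gain much more than $\gamma$ on the points that it has observed. To prevent this we place the scores next to the endpoint $-1$, where we need a condition on the surrogate.

\begin{hyp}\label{H:phi}
The surrogate $\varphi$ has a Lipschitz derivative on $[-1,1]$, and $\varphi'(-1)>0$.
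\end{hyp}

This holds for all three examples of \citet{RT}: the hinge loss, which equals $1+z$ on $[-1,1]$, the logit loss and the exponential loss.

\begin{prop}\label{PROP:lower}
Under Assumption~\ref{H:phi}, there is $c_1=c_1(\varphi,\alpha)>0$ with the following property. If $E$ has a $(d,\rho,r)$-system of size $M-1$ and precision $\rho^2$ such that $d\ge2n$, $r\gamma d\ge64$ and $\rho\le c_1r^2/k$, then $\Delta^*\ge c_1r^2\rho/k$.
\end{prop}

\begin{thm}\label{TH:lower}
Let Assumption~\ref{H:phi} hold.
\begin{itemize}
\item[(i)] Let $1\le p<2$ and $M\ge n^3$, and suppose that $E$ contains $\ell_p^{n^3}$. Then $\Delta^*\ge\omega_p$ as soon as $t\ge t_0(p,\varphi,\alpha)$.
\item[(ii)] For every $E$ and $M\ge n^3$, we have $\Delta^*\ge n^{-1/2}(\log n)^{-2}$ for $n$ large enough.
\item[(iii)] Suppose that $E$ contains $\ell_1^K$ for every $K$. For each $c>0$ there is $\Delta_0>0$ such that $\Delta^*\ge\Delta_0$ whenever $\log M\ge n^c$ and $n$ is large enough.
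\end{itemize}
\end{thm}

In the proof, the law of the larger sample is known to the procedure, so that a surplus of data from one class does not help. For $E=\ell_p$ with $1<p<2$, Theorems~\ref{TH:upper} and~\ref{TH:lower} give
$$
\Delta^*=\Big(\frac{\log M}{n}\Big)^{1-1/p+o(1)}\qquad\text{as }t\to\infty,\text{ uniformly over }M\ge n^3 .
$$
The dependence on $M$ is thus identified together with the dependence on $n$. Part~(iii) should be compared with the scalar model, where $\log M=o(n)$ is enough for consistency.

\subsection{The optimal exponent}

\begin{cor}\label{COR:type}
Let $E$ be any infinite-dimensional Banach space and let Assumption~\ref{H:phi} hold. If $n\to\infty$ and $n^3\le M\le n^A$ for a fixed $A$, then
$$
\Delta^*=n^{-(1-1/p_E)+o(1)} .
$$
In particular, the exponent $1/2$ of \citet{RT} can be attained if and only if $p_E=2$.
\end{cor}

We determine the exponent and not the subpolynomial factor. In particular, we do not know whether $\Delta^*$ tends to zero for $E=\ell_1$ and all polynomial $M$. By Lemma~\ref{LEM:decode} and Proposition~\ref{PROP:lower}, a positive answer would rule out codes of polynomial length with a constant number of queries, in the sense of Definition~\ref{DEF:code}. As far as we know, their existence is open.

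\section{Chance constrained optimization}
\label{SEC:CCP}

Let $f$ be continuous and convex on $\Lambda$, let $\xi$ be a random element of $\cX$, and put $F(\lambda,\xi)=h_\lambda(\xi)$. Consider the problem
\begin{equation}\label{EQ:CCP}
\min_{\lambda\in\Lambda}f(\lambda)\quad\text{s.t.}\quad\p\{F(\lambda,\xi)\le0\}\ge1-\alpha .
\end{equation}
The event in \eqref{EQ:CCP} says that $\sum_j\lambda_j(g_j(\xi),b_j(\xi))$ lies in the cone $\{(v,b):\|v\|\le b\}$. It is also the robust counterpart of a scalar linear constraint, with an uncertain parameter in the unit ball of the dual of $E$. The $\ell_2$ norm corresponds to an ellipsoid of uncertainty, and the $\ell_1$ norm to a box.

\citet{NS} replace the chance constraint by the stronger convex constraint $\E\varphi(F(\lambda,\xi))\le\alpha$. Let $f^*_\varphi$ be the resulting optimal value. Given independent copies $\xi_1,\dots,\xi_n$ of $\xi$, the method of \citet{RT} minimizes $f$ over
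$$
\hat\Lambda(\tau)=\Big\{\lambda\in\Lambda:\ \frac1n\sum_{l=1}^n\varphi(F(\lambda,\xi_l))\le\alpha-\tau\Big\}.
$$
For scalar linear $F$, a margin $\tau$ of order $\sqrt{\log M/n}$ makes every point of this set feasible for \eqref{EQ:CCP} with high probability. For cones, the margin must be adapted to the type.

\begin{thm}\label{TH:CCP}
Fix $\alpha\in(0,1/2]$.
\begin{itemize}
\item[(i)] Let $E$ have type $p\in(1,2]$ with constant $T$. With probability at least $1-\delta$, every point of $\hat\Lambda(\kappa(n))$ is feasible for \eqref{EQ:CCP}. If moreover $\min_\lambda\E\varphi(F(\lambda,\xi))\le\eps\alpha$ and $2\kappa(n)\le(1-\eps)\alpha$, then on the same event
$$
\min_{\hat\Lambda(\kappa(n))}f-f^*_\varphi\le\frac{2\kappa(n)}{(1-\eps)\alpha}\Big(\max_\Lambda f-\min_\Lambda f\Big).
$$
\item[(ii)] Let $\varphi(-1)=0$, as for the hinge loss. Let $1\le p<2$ and $M\ge n^3$, and suppose that $E$ contains $\ell_p^{n^3}$. If $t\ge t_0(p,\alpha)$, there are base detectors and a law of $\xi$ such that, with probability at least $3/4$, the set $\hat\Lambda(\omega_p)$ contains a point that is not feasible for \eqref{EQ:CCP}.
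\end{itemize}
\end{thm}

Part~(ii) concerns the chance constraint itself, and not only its convex surrogate. Since $f$ may be constant, it shows that Theorem~5.1(i) of \citet{RT}, which covers any solution of the empirical program, does not extend to the cone of an $\ell_p$ norm with $p<2$. For box uncertainty, no margin that decays as a power of $n$ is safe.

Unlike Theorem~\ref{TH:lower}, this is a statement about the set $\hat\Lambda(\tau)$ and not about all algorithms. Stochastic approximation can still find one nearly feasible and nearly optimal point of the convexified problem at the rate $n^{-1/2}$ \citep{LZ}.

\section{Appendix}

\subsection{Proof of Theorem~\ref{TH:upper}}

Write $P_n$ for the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $P$.

\begin{lem}\label{LEM:sup}
Let $E$ have type $p\in(1,2]$ with constant $T$, and let $\phi:[-1,1]\to\R$ be $L$-Lipschitz. If the absolute constant $C_0$ is large enough, then with probability at least $1-\delta$,
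$$
\sup_{\lambda\in\Lambda}|(P_n-P)(\phi\circ h_\lambda)|\le\kappa(n).
$$
\end{lem}

\begin{proof}
The left side is at most $2L$, so we may assume $n\ge\log M$. We may also assume $\phi(0)=0$. Fix the sample and write $\|u\|_n^2=P_n(u^2)$.

Given $\lambda$, draw $m$ independent indices from $\lambda$ and let $\lambda'$ be their empirical distribution. For each $x$, symmetrization and the type inequality give
$$
\Big(\E\Big\|\sum_j(\lambda_j'-\lambda_j)g_j(x)\Big\|^2\Big)^{1/2}\le2Tm^{1/p-1}.
$$
The corresponding quantity for the $b_j$ is at most $m^{-1/2}\le Tm^{1/p-1}$. Taking $m=2^l$, we find for each $l\ge0$ a point $\lambda^{(l)}$, in a fixed set of cardinality at most $M^{2^l}$, with
$$
\|h_\lambda-h_{\lambda^{(l)}}\|_n\le3T2^{-l(1-1/p)} .
$$
Let $J=\lfloor\log_2(n/\log M)\rfloor$ and expand $\phi\circ h_\lambda$ along the chain $\lambda^{(0)},\dots,\lambda^{(J)},\lambda$. The $l$th link takes at most $M^{2^{l+1}}$ values, each of $\|\cdot\|_n$-norm at most $9LT2^{-l(1-1/p)}$. The subgaussian maximal inequality yields, for an absolute constant $C$,
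$$
\E_\sigma\sup_\lambda\Big|\frac1n\sum_i\sigma_i\phi(h_\lambda(X_i))\Big|
\le CLT\bigg(\sqrt{\frac{\log M}n}\sum_{l=0}^J2^{l(1/p-1/2)}+2^{-J(1-1/p)}\bigg).
$$
The sum is at most a constant times $2^{J(1/p-1/2)}\min\{J+1,1/(2-p)\}$. Symmetrization and the bounded differences inequality finish the proof.
\end{proof}

Apply the lemma to each sample, with $\phi(z)=\varphi(z)$ and $\phi(z)=\varphi(-z)$ respectively, and work on the event that both bounds hold. Every feasible point of \eqref{EQ:program} then has $\Rm\le\alpha$.

Let $\lambda^*$ attain the minimum in \eqref{EQ:goal}, and put
$$
\zeta=\frac{2\kappa(n^-)}{(1-\eps)\alpha}\le1,\qquad\bar\lambda=(1-\zeta)\lambda^*+\zeta\lambda^0 .
$$
Since $\lambda\mapsto\Rm(h_\lambda)$ is convex, $\Rm(h_{\bar\lambda})\le\alpha-2\kappa(n^-)$. Hence $\bar\lambda$ is feasible for \eqref{EQ:program}. As $|h_{\bar\lambda}-h_{\lambda^*}|\le3\zeta$ pointwise,
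$$
\Rp(h_{\tilde\lambda})\le\Rp(h_{\bar\lambda})+2\kappa(n^+)\le\Rp(h_{\lambda^*})+3L\zeta+2\kappa(n^+).
$$

\subsection{Proof of Proposition~\ref{PROP:system}}

We use codes in which each bit of the message is the parity of many disjoint blocks of the codeword.

\begin{defin}\label{DEF:code}
Let $q$ be even and let $2q$ divide $N$. A \emph{$(d_0,N,q)$-code} is a map $\mathcal C:\{-1,1\}^{d_0}\to\{-1,1\}^N$ with the following property. For each $i\in[d_0]$ there are $N/(2q)$ disjoint subsets $S$ of $[N]$, each of cardinality $q$, such that $\prod_{l\in S}\mathcal C(\theta)_l=\theta_i$ for all $\theta$. These sets are the \emph{blocks} of $i$.
\end{defin}

\begin{lem}\label{LEM:decode}
Let $1\le p<2$, and suppose that a $(d_0,N,q)$-code exists. There is a number $r=r(p,q)\in(0,1]$ with $r\ge c_pq^{-(1+p)/2}$, where $c_p>0$ depends only on $p$, for which the following holds. For every integer $B\ge1$ and every $0<\rho\le N^{1/p-1}/(4q)$, there is a $(Bd_0,\rho,r)$-system of size $N2^B$ and precision $\rho^2/2$ in $\ell_p^K$, with $K\le200Nq^4\rho^{-4}$.
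\end{lem}

\begin{proof}
Apply Lemma~\ref{LEM:parity} below with $\eta=\rho/4$. It gives numbers $a_0,a_1$ and two lists $\Sigma_{-1},\Sigma_1$ of sign vectors, each of length $J=\lceil q^5\eta^{-4}\rceil$. Put $m=N/(2q)$ and $K=mJ$, so that $K\le200Nq^4\rho^{-4}$.

We encode $B$ messages side by side. Write $\theta=(\theta^1,\dots,\theta^B)$ with $\theta^c\in\{-1,1\}^{d_0}$. The indices $j$ are the pairs $(l,w)\in[N]\times\{-1,1\}^B$. Let $\lambda(\theta)$ be uniform on the $N$ pairs
$$
\big(l,\,(\mathcal C(\theta^1)_l,\dots,\mathcal C(\theta^B)_l)\big),\qquad l\in[N].
$$
Fix $(i,c)\in[d_0]\times[B]$ and a sign $s$. Label the coordinates of $\R^K$ by the pairs $(S,\sigma)$, where $S$ is a block of $i$ and $\sigma$ runs through the list $\Sigma_s$. We regard $\sigma$ as indexed by the elements of $S$ in increasing order. Define the vector $g_{(l,w)}((i,c),s)$ by giving it the coordinate
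$$
J^{-1/p}\,\sigma_l\,w_c\quad\text{if }l\in S,\qquad0\quad\text{otherwise}.
$$
Since $l$ lies in at most one block of $i$, this vector has norm at most $1$.

Let $y_S$ be the restriction of $\mathcal C(\theta^c)$ to $S$. Then
$$
\Big\|\sum_j\lambda_j(\theta)g_j((i,c),s)\Big\|_p^p=\frac1{N^p}\sum_S\frac1J\sum_{\sigma\in\Sigma_s}|\langle\sigma,y_S\rangle|^p .
$$
The product of the entries of each $y_S$ is $\theta^c_i$. By Lemma~\ref{LEM:parity}, each of the $m$ inner averages is within $\eta^2$ of $a_0+s\theta_i^ca_1$. We have $|u^{1/p}-v^{1/p}|\le|u-v|^{1/p}$ for $u,v\ge0$, and $\eta^{2/p}\le\eta$. So the norm is within $\eta m^{1/p}/N$ of $v_+$ if $s\theta_i^c=1$, and of $v_-$ otherwise, where
$$
v_\pm=\frac{m^{1/p}}N(a_0\pm a_1)^{1/p}.
$$
Write $v_\pm=\rho_0(1\pm r)$. Since $a_0\ge1$,
$$
\rho_0\ge\frac{v_+}2\ge\frac{m^{1/p}}{2N}\ge\frac{N^{1/p-1}}{4q}\ge\rho .
$$
Moreover $v_-/v_+\le(1-a_1/a_0)^{1/p}\le1-a_1/(2a_0)$. Hence
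$$
r\ge\frac{v_+-v_-}{2v_+}\ge\frac{a_1}{4a_0}\ge c_pq^{-(1+p)/2}.
$$
The error in the norm is at most $2\eta\rho_0$. Multiplying all vectors by $\rho/\rho_0\le1$ gives a system with baseline $\rho$ and precision $2\eta\rho=\rho^2/2$.
\end{proof}

It remains to choose the code. For $q\ge4$ a power of two and $\nu\ge2$, Lemma~\ref{LEM:RM} gives a code with $d_0\ge(q/\nu)^\nu$ and $N=2q^\nu$.

\medskip\noindent\emph{The case $1<p<2$.} Put $\psi=\sqrt{\log t\,\log\log t}$ and
$$
D=4t\log^2t,\qquad\nu=\Big\lceil\sqrt{\log t/\log\log t}\,\Big\rceil,\qquad B=\Big\lfloor\tfrac13\log_2M\Big\rfloor .
$$
Let $q$ be the smallest power of two with $q\ge\nu D^{1/\nu}$. Then $d_0\ge D$ and $t\le N\le2(2\nu)^\nu D$. Both $\log q$ and $\log(N/t)$ are therefore $O(\psi)$, with an absolute constant.

For large $t$ we have $B\ge\frac14\log M$, so $d=Bd_0\ge n\log^2t$. Also $N\le t^{3/2}\le M^{1/2}$, so the size $N2^B$ is at most $M^{5/6}\le M-1$.

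Take $\rho=N^{1/p-1}/(4q)$ in Lemma~\ref{LEM:decode}. For large $t$,
$$
t^{-(1-1/p)}e^{-O(\psi)}\le\rho\le t^{-(1-1/p)},\qquad r\ge e^{-O(\psi)},\qquad k=O(\log t).
$$
The first, third and fifth conditions in \eqref{EQ:cond} follow. For the second, $Kk\le t^{1+4(1-1/p)+o(1)}\le n^3$, because $4(1-1/p)<2$. For the fourth, $n\gamma^2\ge t^{2/p-1-o(1)}$, which tends to infinity.

\medskip\noindent\emph{The case $p=1$.} Let $q$ be the power of two in $[\log^2n,2\log^2n)$, and put
$$
\nu=\Big\lceil\frac{\log(n\log n)}{\log\log n}\Big\rceil,\qquad B=1,\qquad\rho=q^{-9/4}.
$$
For large $n$ we have $\nu\le\log n$ and $\rho\le1/(4q)$. Hence $d=d_0\ge(\log n)^\nu\ge n\log n$, while
$$
N\le2^{\nu+1}(n\log^2n)^2=n^{2+o(1)} .
$$
Thus $2N\le M-1$ and $K\le n^{2+o(1)}$. Here $r$ is at least a constant times $1/q$, and $k=O(\log\log n)$. So $\rho k/r^2\to0$, $n\gamma^2\to\infty$ and $r^2\rho/k\ge(\log n)^{-17/2-o(1)}$. This gives \eqref{EQ:cond}.

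\subsection{Proof of Proposition~\ref{PROP:lower}}

We use a Bayesian argument on the cube $\{-1,1\}^d$, in the manner of Assouad's lemma, applied to a Lagrangian. In this proof, $O(\cdot)$ hides constants that depend only on $\varphi$. Put $L_\pm=\varphi'(\pm1)$, so that $0<L_-\le L_+$. For $u\in[0,2]$, convexity and Assumption~\ref{H:phi} give
\begin{equation}\label{EQ:tangent}
\begin{aligned}
0&\le\varphi(-1+u)-\varphi(-1)-L_-u\le O(u^2),\\
0&\le\varphi(1-u)-\varphi(1)+L_+u\le O(u^2).
\end{aligned}
\end{equation}

\medskip\noindent\emph{The detectors.} Let $\cX$ consist of the pairs $(i,s)$ and of two more points $z_-,z_+$. For $j<M$, take $g_j(i,s)$ from the system and set $b_j(i,s)=1$. Set also
$$
(g_j,b_j)(z_-)=(0,1),\qquad(g_j,b_j)(z_+)=(e,0),
$$
where $e\in E$ is a fixed unit vector. Finally let $g_M\equiv0$ and $b_M\equiv1$. This last detector has $\Rm=\varphi(-1)\le\eps\alpha$, so Assumption~\ref{H:slater} holds.

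Write $h^\theta=h_{\lambda(\theta)}$. Then $h^\theta(z_\pm)=\pm1$ and
\begin{equation}\label{EQ:htheta}
1+h^\theta(i,s)=\rho(1+rs\theta_i)+O(\rho^2).
\end{equation}

\medskip\noindent\emph{The distributions.} Let $\beta=r/(8k)$. Put $(\beta^-,\beta^+)=(\beta,0)$ if $n^-\le n^+$, and $(\beta^-,\beta^+)=(0,\beta)$ otherwise. Define
$$
\mu=\frac{L_-}{2L_+},\qquad\pi^-=\frac{1+\beta^+r/2}4,\qquad\pi^+=\frac{\mu L_-}{L_+}\cdot\frac{1-\beta^-r/2}4 .
$$
Both $\pi^-$ and $\pi^+$ are at most $1/2$. For a number $w\in[0,1/2]$ to be chosen, let
\begin{align*}
P^-_\theta(i,s)&=\frac{\pi^-}{2d}(1-\beta^-s\theta_i),&P^-_\theta(z_+)&=w,&P_\theta^-(z_-)&=1-\pi^--w,\\
P^+_\theta(i,s)&=\frac{\pi^+}{2d}(1+\beta^+s\theta_i),&P^+_\theta(z_+)&=1-\pi^+,&P_\theta^+(z_-)&=0 .
\end{align*}
Risks are computed under these laws. By \eqref{EQ:tangent} and \eqref{EQ:htheta}, there is $C_2=C_2(\varphi)$ such that $\Rm(h^\theta)$ is within $C_2\rho^2$ of
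$$
\varphi(-1)+w\,(\varphi(1)-\varphi(-1))+\pi^-L_-\rho(1-\beta^-r).
$$
Choose $w$ so that this expression equals $\alpha-C_2\rho^2$. This choice does not depend on $\theta$. We have $w\ge0$ if $c_1$ is small, because $\rho\le c_1$ and $\alpha>\varphi(-1)$. We have $w\le1/2$ because $\alpha<\varphi(0)\le(\varphi(1)+\varphi(-1))/2$. Consequently
\begin{equation}\label{EQ:level}
\alpha-2C_2\rho^2\le\Rm(h^\theta)\le\alpha\qquad\text{for all }\theta .
\end{equation}

\medskip\noindent\emph{The Lagrangian.} For a classifier $h$, let $\cL(h)=\mu\Rm(h)+\Rp(h)$. The contribution of $z_-$ to $\cL$ is smallest when $h(z_-)=-1$. The contribution of $z_+$ is $\mu w\varphi(v)+(1-\pi^+)\varphi(-v)$, where $v=h(z_+)$. Its derivative in $v$ is at most $\mu L_+-L_-/2=0$, so it is smallest when $h(z_+)=1$.

At the points $(i,s)$ we apply \eqref{EQ:tangent} with $u=1+h(i,s)$. With $A_0=\mu L_-/4$, the coefficient of $u$ is
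$$
\mu L_-P_\theta^-(i,s)-L_+P_\theta^+(i,s)=\frac{A_0\beta}{2d}\Big(\frac r2-s\theta_i\Big).
$$
Hence there is a constant $\cL_0$ such that every classifier $h$ satisfies
$$
\cL(h)\ge\cL_0+A_0\beta Z_\theta(h),\qquad Z_\theta(h)=\frac1{2d}\sum_{i,s}\big(1+h(i,s)\big)\Big(\frac r2-s\theta_i\Big),
$$
and equality holds up to $O(\rho^2)$ for $h=h^\theta$. By \eqref{EQ:htheta}, $Z_\theta(h^\theta)=-\gamma/2+O(\rho^2)$. Together with \eqref{EQ:level}, this shows that
\begin{equation}\label{EQ:excess}
\Rm(h)\le\alpha\quad\Longrightarrow\quad\Rp(h)-\Rp(h^\theta)\ge A_0\beta\Big(Z_\theta(h)+\frac\gamma2\Big)-O(\rho^2).
\end{equation}

\medskip\noindent\emph{The posterior.} Draw $\theta$ uniformly at random, and let $\hat h$ be the output of any procedure. Let $\mathcal D$ denote the data together with the procedure's own randomness. Only one sample has a law that depends on $\theta$, and its size is $n$. Let $N_i$ be the number of its observations in $\{(i,-1),(i,1)\}$.

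The likelihood is a product over $i$, so the $\theta_i$ are independent given $\mathcal D$. Their conditional means $\bar\theta_i$ satisfy
$$
|\bar\theta_i|\le\tanh(N_i\operatorname{artanh}\beta)\le2\beta N_i .
$$
In particular $|\bar\theta_i|\le r/4$ whenever $N_i\le k$. Let $W$ be the fraction of indices $i$ with $N_i>k$. Since $d\ge2n$,
$$
\E W\le\binom n{k+1}d^{-k-1}\le2^{-k-1}\le\frac\gamma{128},
$$
and so $\p(W>\gamma/16)\le1/8$.

Put $U=\frac1{2d}\sum_{i,s}(1+\hat h(i,s))$. As $0\le1+\hat h\le2$, we have
$$
\E[Z_\theta(\hat h)\mid\mathcal D]\ge\frac{rU}4-2W
$$
and
$$
\operatorname{Var}[Z_\theta(\hat h)\mid\mathcal D]\le\frac1{4d^2}\sum_i\big(\hat h(i,1)-\hat h(i,-1)\big)^2\le\frac Ud .
$$
On the event $W\le\gamma/16$, Chebyshev's inequality gives
$$
\p\Big(Z_\theta(\hat h)<-\frac\gamma4\,\Big|\,\mathcal D\Big)\le\frac{U/d}{(rU/4+\gamma/8)^2}\le\frac8{r\gamma d}\le\frac18 .
$$
There is therefore a value of $\theta$ under which $Z_\theta(\hat h)\ge-\gamma/4$ with probability at least $3/4$. On this event, \eqref{EQ:excess} shows that either $\Rm(\hat h)>\alpha$, or
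$$
\Rp(\hat h)-\Rp(h^\theta)\ge\frac{A_0r^2\rho}{32k}-O(\rho^2)\ge\frac{c_1r^2\rho}k .
$$
The last step uses $\rho\le c_1r^2/k$ and holds for $c_1$ small enough. By \eqref{EQ:level}, $h^\theta$ competes in the minimum in \eqref{EQ:goal}, and the proposition follows.

\subsection{Proof of Theorem~\ref{TH:lower} and Corollary~\ref{COR:type}}

Consider a system of precision $\rho^2/2$ in $\ell_p^K$. The norms in Definition~\ref{DEF:system} are at most $3\rho$. If $E$ contains $\ell_p^K$, an embedding $\Phi$ with $\eta=\rho/6$ therefore turns it into a system of precision $\rho^2$ in $E$.

(i) Apply Proposition~\ref{PROP:system} with $c_0=\min(c_1,1/64)$ and embed the system in $E$. Since $r\gamma d\ge n\gamma^2\ge64$, Proposition~\ref{PROP:lower} applies and gives $\Delta^*\ge\omega_p$.

(ii) Let $d$ be the power of two in $[2n,4n)$, let $H$ be a $d\times d$ Hadamard matrix, and let $e\in E$ be a unit vector. Put $\rho=d^{-1/2}$ and
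$$
g_{(l,w)}(i,s)=\Big(\rho+\frac{wsH_{il}}2\Big)e,\qquad(l,w)\in[d]\times\{-1,0,1\}.
$$
The vector $y=d^{-3/2}H^\top\theta$ satisfies $\|y\|_1\le\sqrt d\,\|y\|_2=1$ and $Hy=\rho\theta$. Give weight $|y_l|$ to $(l,\operatorname{sign}y_l)$ and the remaining weight to $(1,0)$. The combination has norm exactly $\rho(1+s\theta_i/2)$. This is a $(d,\rho,1/2)$-system of size $3d$, with $k=O(\log n)$. Proposition~\ref{PROP:lower} applies for large $n$ and gives the claim.

(iii) Fix a power of two $q\ge4$ with $q-2>1/c$, and let $r=r(1,q)$. Fix $\rho\le1/(4q)$ so small that $\rho\le c_1r^2/k$, which is possible because $k=O(\log(1/\gamma))$. In Lemma~\ref{LEM:RM} we have $d_0\ge\nu^{q-2}/(q-2)!$, so $d_0\ge2n$ for some $\nu=O(n^{1/(q-2)})$. Then $\log N=o(n^c)$, and $2N\le M-1$ for large $n$. Lemma~\ref{LEM:decode} with $B=1$, followed by Proposition~\ref{PROP:lower}, gives the claim with $\Delta_0=c_1r^2\rho/k$.

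\medskip
We turn to the corollary. The lower bound follows from (i) and Theorem~\ref{TH:MP} if $p_E<2$, and from (ii) if $p_E=2$. If $p_E>1$, the upper bound follows from Theorem~\ref{TH:upper} with $\delta=1/4$, applied with every $p\in(1,p_E)$. If $p_E=1$, the classifier $\hat h\equiv-1$ shows that $\Delta^*\le\varphi(1)$.

\subsection{Proof of Theorem~\ref{TH:CCP}}

(i) On the event of Lemma~\ref{LEM:sup}, every $\lambda\in\hat\Lambda(\kappa(n))$ satisfies
$$
\p\{F(\lambda,\xi)>0\}\le\E\varphi(F(\lambda,\xi))\le\alpha .
$$
As in the proof of Theorem~\ref{TH:upper}, mix an optimal point of the convexified problem with a point of level $\eps\alpha$, giving the latter the weight $\zeta=2\kappa(n)/((1-\eps)\alpha)$. The mixture belongs to $\hat\Lambda(\kappa(n))$, and the bound follows from the convexity of $f$.

(ii) Take the system of Proposition~\ref{PROP:system} with $c_0=\alpha/128$. Then $\rho^2\le\gamma/4$ and $\omega_p\le\alpha\gamma/4$. We shall lower $F$ on all observed scenarios while keeping it positive on nearly all others. This is done by storing the sample in $\theta$ as in a Bloom filter \citep{Bloom}.

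With probability $\alpha(1+\gamma/4)$, the scenario $\xi$ is \emph{active} and consists of $k$ independent uniform indices $i_1,\dots,i_k\in[d]$. For $j<M$ we then set $b_j(\xi)=\rho$ and
$$
g_j(\xi)=\Phi\Big(k^{-1/p}\big(g_j(i_1,1),\dots,g_j(i_k,1)\big)\Big),
$$
where $\Phi$ embeds $\ell_p^{Kk}$ in $E$ with $\eta=\rho/6$. For $j=M$, and for all $j$ if $\xi$ is not active, we set $g_j(\xi)=0$ and $b_j(\xi)=1$. Before $\Phi$ is applied, the norm of a combination is the $p$-mean of the $k$ norms attached to $i_1,\dots,i_k$.

Given the sample, let $\theta_i=-1$ if $i$ occurs in one of its active scenarios, and $\theta_i=1$ otherwise. Put $\lambda=\lambda(\theta)$.

On each observed active scenario, all $k$ norms are at most $\rho-\gamma+\rho^2/2$, so $F\le-3\gamma/4$. By convexity and $\varphi(-1)=0$, this gives $\varphi(F)\le1-3\gamma/4$. On the other scenarios $\varphi(F)=0$. By Chebyshev's inequality, the number of active scenarios exceeds $n\alpha(1+\gamma/2)$ with probability at most $32/(\alpha n\gamma^2)\le1/4$. Outside this event,
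$$
\frac1n\sum_{l=1}^n\varphi(F(\lambda,\xi_l))\le\alpha\Big(1+\frac\gamma2\Big)\Big(1-\frac{3\gamma}4\Big)\le\alpha-\frac{\alpha\gamma}4,
$$
so that $\lambda\in\hat\Lambda(\omega_p)$.

Now draw a new active scenario. Each of its indices has $\theta_i=-1$ with probability at most $kn/d\le1/8$. By Hoeffding's inequality, at most $k/4$ of them do, except with probability $e^{-k/32}\le\gamma/64$. When this is the case, the arithmetic mean of the $k$ norms is at least $\rho+\gamma/2-\rho^2/2$, and so is their $p$-mean. After applying $\Phi$, we get $F\ge\gamma/2-\rho^2>0$. Hence, for every value of the sample,
$$
\p\{F(\lambda,\xi)>0\}\ge\alpha\Big(1+\frac\gamma4\Big)\Big(1-\frac\gamma{64}\Big)>\alpha .
$$

\subsection{Technical lemmas on parities}

The first lemma expresses a parity through $p$th powers of linear forms. It is where the condition $p<2$ enters.

\begin{lem}\label{LEM:parity}
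Let $1\le p<2$ and let $q\ge2$ be even. There are numbers $a_0,a_1$, depending only on $p$ and $q$, with
$$
1\le a_0\le q^{p/2},\qquad c_p'q^{-1/2}\le a_1\le a_0,
$$
where $c_p'>0$ depends only on $p$, such that the following holds. For every $\eta\in(0,1]$ and $s\in\{-1,1\}$, there is a list $\Sigma_s$ of $J=\lceil q^5\eta^{-4}\rceil$ vectors of $\{-1,1\}^q$ with
$$
\bigg|\frac1J\sum_{\sigma\in\Sigma_s}|\langle\sigma,y\rangle|^p-\Big(a_0+sa_1\prod_{l=1}^qy_l\Big)\bigg|\le\eta^2\qquad\text{for all }y\in\{-1,1\}^q .
$$
\end{lem}

\begin{proof}
Let $\sigma$ be uniform on $\{-1,1\}^q$, and put $V=\sum_l\sigma_l$ and $\Pi=\prod_l\sigma_l$. Define $a_0=\E|V|^p$, $a=\E[\Pi|V|^p]$ and $a_1=|a|$. Jensen's inequality gives $1\le a_0\le q^{p/2}$, and clearly $a_1\le a_0$.

Since $0<p<2$, the integral $I_p=\int_0^\infty(1-\cos u)u^{-1-p}\,du$ is finite. By scaling,
$$
|z|^p=\frac1{I_p}\int_0^\infty\frac{1-\cos(uz)}{u^{1+p}}\,du\qquad(z\in\R).
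$$
Now $\E\Pi=0$ and $\E[\Pi e^{\mathrm iuV}]=(\mathrm i\sin u)^q=(-1)^{q/2}\sin^qu$. Therefore
$$
a_1=\frac1{I_p}\int_0^\infty\frac{\sin^qu}{u^{1+p}}\,du .
$$
The integrand is nonnegative. On $[\pi/2-q^{-1/2},\pi/2]$ we have $\sin^qu\ge(1-\frac1{2q})^q\ge\frac12$ and $u^{-1-p}\ge(2/\pi)^3$. This proves the lower bound on $a_1$.

Put $s'=s\operatorname{sign}(a)$. The change of variables $\sigma_l\mapsto\sigma_ly_l$ shows that
$$
\E\big[|\langle\sigma,y\rangle|^p\,\big|\,\Pi=s'\big]=\E\big[(1+s'\Pi)|\langle\sigma,y\rangle|^p\big]=a_0+sa_1\prod_ly_l .
$$
Draw $J$ independent vectors from this conditional law. As $0\le|\langle\sigma,y\rangle|^p\le q^2$, Hoeffding's inequality and a union bound over $y$ show that they fail the conclusion with probability at most $2^{q+1}\exp(-2J\eta^4/q^4)\le2^{q+1}e^{-2q}<1$.
\end{proof}

The second lemma is the classical local decoding of Reed--Muller codes along lines \citep[see][]{Yek}. We prove it in the form that we use.

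\begin{lem}\label{LEM:RM}
Let $q\ge4$ be a power of two and let $\nu\ge2$. There is a $(d_0,N,q)$-code with $N=2q^\nu$ and $d_0=\binom{q-2+\nu}{\nu}\ge(q/\nu)^\nu$.
\end{lem}

\begin{proof}
The polynomials in $\nu$ variables over $\mathbb F_q$ of total degree at most $q-2$ form a space of dimension $d_0$, and evaluation on $\mathbb F_q^\nu$ is injective on this space. Hence there are points $z_1,\dots,z_{d_0}$ at which such a polynomial can take any prescribed values.

Let $\chi:\mathbb F_q\to\{-1,1\}$ be a nontrivial additive character. For each $\theta$, choose a polynomial $Q_\theta$ in this space with $\chi(Q_\theta(z_i))=\theta_i$ for all $i$. The codeword consists of the $q^\nu$ signs $\chi(Q_\theta(z))$, followed by $q^\nu$ entries equal to $1$.

We have $\sum_{u\in\mathbb F_q}u^j=0$ for $0\le j\le q-2$, so $Q_\theta$ sums to zero on every line. Thus the product of $\chi(Q_\theta(z))$ over a line through $z_i$, with $z_i$ removed, equals $\theta_i$. These punctured lines are disjoint, each has $q-1$ points, and there are at least $q^{\nu-1}=N/(2q)$ of them. Keep that many, and add a different constant entry to each to obtain the blocks of $i$.
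\end{proof}

\end{document}
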